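\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ud}{\dot{\mathcal{U}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pcl}{\mathcal{P}_d(\Delta,L)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{\mathbf{l}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Iteration Bounds for the Three-Stage Algorithm\\
for Adjustable Min-Max-Regret Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
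Schneider, Krieg, Nowak and K\"ufer proved that an adaptive three-stage
discretization algorithm converges for min-max-regret problems with an affine
decision rule, a convex cost and $d$ uncertain parameters. This work determines
its worst-case number of iterations. Suppose that the perfect-information cost
varies by at most $\Delta$ and that the cost of every feasible rule is
$L$-Lipschitz in the scenario, where $L\ge\Delta$. For $d\ge2$ and a small
tolerance $\eps$, the number is
$(\Delta/\eps)^{d/2}(1+\log(L/\Delta))^{d-1}$, up to a factor $C^d$ with an
absolute constant $C$. The known covering argument gives the order $\eps^{-d}$.
The upper bound is independent of the numbers of variables and constraints,
extends to all continuous convex costs, and allows a discontinuous
perfect-information cost. The lower bound holds for every discretization, and
for every randomized method that accesses the cost through the same subproblems.
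\end{abstract}

\section{Introduction}

Robust optimization protects a decision against all scenarios of a given
uncertainty set. Two of its variants aim at making this protection less
expensive. Adjustable robustness lets the decision react to the scenario, usually
through an affine rule \cite{BenTal}. Min-max-regret robustness compares the cost
of a decision with the cost that perfect information would have allowed
\cite{Kouvelis}.

For linear two-stage models, regret minimization has been studied by Assavapokee
et al.\ \cite{Assavapokee} and by Poursoltani and Delage \cite{Poursoltani}.
Becker et al.\ \cite{Becker} show that the vertices of a polytopal uncertainty
set are the only relevant scenarios if the uncertainty enters only the objective,
and does so affinely. With an uncertain right-hand side, interior scenarios
matter as well.

Schneider et al.\ \cite{Schneider} treat this case for affine rules, a continuous
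convex cost and a box of $d$ uncertain parameters. They propose a three-stage
algorithm based on the method of Blankenship and Falk \cite{Blankenship}. Their
main result \cite[Theorem~3.7]{Schneider} is that all accumulation points of the
iterates are global solutions. The proof of \cite[Theorem~3.9]{Schneider} also
bounds the number of iterations by a covering number of the box. If the regret
changes by less than $\eps$ over distances up to $\tau$, this bound has the order
$\tau^{-d}$, which is $\eps^{-d}$ for a Lipschitz regret.

The general bounds for adaptive discretization are covering bounds too. Their
exponent is the number of decision variables \cite{Mutapcic} or the dimension of
the index set \cite[Theorem~6]{Turan}. Better rates are known under additional
regularity. Still \cite{Still} estimates the error of a grid for smooth problems,
and Seidel and K\"ufer \cite{Seidel} obtain local quadratic convergence of a
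modified method under the reduction ansatz. Oustry and Cerulli \cite{Oustry}
prove the rate $O(1/k)$ for a strongly convex objective and constraints that are
linear in the decision. For a cutting-plane method in smooth difference-of-convex
programming, Pirani \cite{Pirani} bounds the number of cuts by $O(\eps^{-d/2})$,
where $d$ counts the curved directions, and shows sharpness for uniform
approximation. The assumptions of these results do not hold for the regret
problem in general.

In this paper, the convergence theorem of \cite{Schneider} is replaced by a sharp
quantitative one, for the unchanged algorithm and under weaker assumptions.
Theorem~\ref{thm:main} reduces the bound $\tau^{-d}$ to a bound that is
polylogarithmic in $1/\tau$ and of order $\eps^{-d/2}$ for Lipschitz costs.
Theorem~\ref{thm:dini} gives the order $\eps^{-d/2}$ for all H\"older continuous
costs. Theorem~\ref{thm:lower} provides a matching lower bound, including the
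power of the logarithm. It shows that no method built on the same subproblems
has an essentially better guarantee that is uniform in the number of variables.

Several tools come from convex geometry. The exponent $d/2$ is that of Dudley
\cite{Dudley} and of Bronshtein and Ivanov \cite{Bronshtein} for polyhedral
approximation, and disjoint caps are the standard source of lower bounds there.
Adaptive approximation of a convex set was analyzed by Kamenev \cite{Kamenev};
see \cite{Lammel} for sandwiching algorithms. Lemma~\ref{lem:packing} is a
version of the packing argument of this field, written with Minty's
parametrization \cite{Minty}. Subdivisions of a cube that become finer towards
the boundary are used in \cite{Eisenbrand,Guntuboyina}, and the power $d-1$ of a
logarithm is familiar from cap coverings of polytopes \cite{Barany}. What is
added here is the separation of the scenarios generated by different rules
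(Lemma~\ref{lem:separation}), the control of their slopes by the
perfect-information cost (Lemma~\ref{lem:weights}), and the hard regret
instances.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:algorithm} recalls
the algorithm and proves the upper bounds, and Section~\ref{sec:results} proves
the lower bounds. Their scope is discussed in Section~\ref{sec:discussion}, and
Section~\ref{sec:conclusion} concludes.

\section{Problem description}\label{sec:problem}

The uncertainty set is a box of dimension $d\ge1$. An affine change of the
parameters affects neither the problem class nor the algorithm, so it is assumed
that
\[
  \U=[0,1]^d .
\]
Let $X\subset\R^{n_x}$ be compact, and let $f:X\to\R$ be continuous and convex on
every convex subset of $X$. The set $X$ itself need not be convex. Given
$A\in\R^{m\times n_x}$ and an affine map $b:\R^d\to\R^m$, the decisions that are
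allowed in the scenario $u$ form the set
\[
  F(u)=\{x\in X: Ax\le b(u)\}.
\]
Inequalities between vectors are understood componentwise.

\subsection{Affine decision rules}

A rule $\pi=(\pi^0,\Pi)$ takes the decision $\pi^0+\Pi u$ in the scenario $u$.
Let $X^\pi$ be a compact set of rules that map $\U$ into $X$. It may encode
bounds on the entries of $\Pi$ or an information basis, as in \cite{Schneider}.
Write
\[
  f^\pi(\pi,u)=f(\pi^0+\Pi u),\qquad g(\pi,u)=A(\pi^0+\Pi u)-b(u).
\]
The image of $\U$ under a rule is a convex subset of $X$. Hence
$f^\pi(\pi,\cdot)$ is convex. A rule $\pi\in X^\pi$ is called \emph{feasible} if
$g(\pi,u)\le0$ for all $u\in\U$. It is assumed throughout that a feasible rule
exists. In particular, no $F(u)$ is empty.

\subsection{The regret objective and its parameters}

The perfect-information cost, the regret and the maximal regret are
\[
  \phi(u)=\min_{x\in F(u)}f(x),\qquad
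  r(\pi,u)=f^\pi(\pi,u)-\phi(u),\qquad
  R(\pi)=\max_{u\in\U}r(\pi,u).
\]
The last maximum exists, since it is the maximum of $f^\pi(\pi,u)-f(x)$ over the
compact set $\{(u,x):u\in\U,\ x\in F(u)\}$. As a supremum of continuous
functions, $R$ is lower semicontinuous. The adjustable min-max-regret problem is
\begin{equation}\label{eq:problem}
  r^*=\min\{R(\pi):\pi\in X^\pi\text{ feasible}\}.\tag{P}
\end{equation}

For a tolerance $\eps>0$, the bounds are expressed by positive numbers $\Delta$
and $L$ such that, for all $u,v\in\U$ and all feasible $\pi$,
\begin{align}
  |\phi(u)-\phi(v)|&\le\Delta,\label{eq:Delta}\\
  |f^\pi(\pi,u)-f^\pi(\pi,v)|&\le L\|u-v\|_\infty+\eps/4.\label{eq:L}
\end{align}
Such numbers exist for every instance and every $\eps$. For $\Delta$ this is
clear because $f$ is bounded. For $L$, consider the modulus of continuity
\[
  \omega(t)=\sup\{|f^\pi(\pi,u)-f^\pi(\pi,v)|:
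  \pi\text{ feasible},\ u,v\in\U,\ \|u-v\|_\infty\le t\}.
\]
Every vector in $[-1,1]^d$ is a difference of two scenarios. Therefore
$\|\Pi(u-v)\|\le\diam(X)\|u-v\|_\infty$ in any norm on $\R^{n_x}$, and the
uniform continuity of $f$ gives $\omega(t)\to0$ as $t\to0$. Cutting the segment
from $u$ to $v$ into $\lceil\|u-v\|_\infty/\tau\rceil$ equal pieces shows that
\begin{equation}\label{eq:tau}
  \omega(\tau)\le\eps/4\quad\Longrightarrow\quad
  \text{\eqref{eq:L} holds with }L=\eps/(4\tau).
\end{equation}

Since $L$ can always be enlarged, one may take $L\ge\Delta$. In this case, put
\begin{equation}\label{eq:Gamma}
  \Lambda=\Big\lceil\log_2\frac{2L}{\Delta}\Big\rceil,\qquad
  \nu=\max\Big\{d-1,\frac12\Big\},\qquad
  \Gamma=\Lambda^{\nu}\Big(\frac{\Delta}{\eps}\Big)^{d/2}.
\end{equation}

\begin{definition}
For $0<\Delta\le L$, the class $\Pcl$ consists of all instances with $d$
uncertain parameters, and arbitrary $n_x$ and $m$, that satisfy \eqref{eq:Delta}
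and satisfy \eqref{eq:L} without the term $\eps/4$.
\end{definition}

If $f$ has the Lipschitz constant $L_f$, then any positive
$\Delta=L\ge L_f\diam(X)$ is a possible choice, and $\Lambda=1$ for this choice.

\section{Algorithm}\label{sec:algorithm}

For a finite nonempty set $\Ud\subset\U$, the discretized problem is
\begin{equation}\label{eq:discretized}
  r(\Ud)=\min\Big\{\max_{u\in\Ud}r(\pi,u):
  \pi\in X^\pi,\ g(\pi,u)\le0\text{ for all }u\in\Ud\Big\}.
\end{equation}
It is a relaxation of \eqref{eq:problem}, so $r(\Ud)\le r^*$.
Algorithm~\ref{alg} is the method of \cite{Schneider}. (The pseudocode given
there skips the third stage in the first iteration, which adds at most one to the
bounds below.)

\begin{algorithm}[ht]
\caption{The three-stage algorithm of \cite{Schneider}.}\label{alg}
\begin{algorithmic}[1]
\State Choose a finite nonempty set $\Ud^1\subset\U$.
\For{$k=1,2,\dots$}
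  \State \emph{First stage:} find a solution $\pi^k$ of \eqref{eq:discretized}
         for $\Ud^k$, and set $r^k=r(\Ud^k)$.
  \State \emph{Second stage:} find a maximizer $u^k$ of
         $\max_i g_i(\pi^k,\cdot)$ over $\U$.
  \If{$g(\pi^k,u^k)\le0$}
    \State \emph{Third stage:} replace $u^k$ by a maximizer of
           $r(\pi^k,\cdot)$ over $\U$.
    \State Set $\delta^k=r(\pi^k,u^k)-r^k$. If $\delta^k<\eps$, stop and
           return $\pi^k$.
  \EndIf
  \State Set $\Ud^{k+1}=\Ud^k\cup\{u^k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is a sequence of iterates obtained from any initial discretization
and any choice of solutions of the subproblems, with or without the stopping
test. Iteration $k$ enters the third stage exactly when $\pi^k$ is feasible, and
then
\begin{equation}\label{eq:sandwich}
  r^k\le r^*\le R(\pi^k)=r^k+\delta^k .
\end{equation}
For a given run, the set to be counted is
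\[
  K_\eps=\{k:\pi^k\text{ is feasible and }\delta^k\ge\eps\}.
\]

\subsection{Convergence rate of the algorithm}

Four lemmas prepare the main theorem. The first one is a variant of
\cite[Lemma~3.4]{Schneider} in which the second stage need not return a vertex.

\begin{lemma}\label{lem:feasibility}
In every run, at most $3^d$ iterates $\pi^k$ are infeasible.
\end{lemma}

\begin{proof}
The relative interiors of the $3^d$ nonempty faces partition $\U$. Suppose that
$j<k$, that $\pi^k$ is infeasible, and that $u^j$ and $u^k$ lie in the relative
interior of the same face. Some affine function $g_i(\pi^k,\cdot)$ attains a
positive maximum over $\U$ at $u^k$, so it is constant on this face. Then
$g_i(\pi^k,u^j)>0$, which contradicts $u^j\in\Ud^k$.
\end{proof}

The covering argument keeps track of the scenarios alone. The next lemma attaches
a slope to each scenario and shows that the resulting pairs are separated in a
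stronger sense.

\begin{lemma}\label{lem:separation}
Let $L$ satisfy \eqref{eq:L}. For each $k\in K_\eps$ there is $p^k\in\R^d$ with
$\|p^k\|_1\le L$ and
\begin{equation}\label{eq:minorant}
  \ip{p^k}{u-u^k}-\eps/4\;\le\; f^\pi(\pi^k,u)-f^\pi(\pi^k,u^k)
  \;\le\;\phi(u)-\phi(u^k)\qquad\text{for all }u\in\U.
\end{equation}
For distinct $j,k\in K_\eps$, these vectors satisfy
\begin{equation}\label{eq:separation}
  \ip{p^k-p^j}{u^k-u^j}\ge\eps/2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $G(u)=\min_{v\in\U}\{f^\pi(\pi^k,v)+L\|u-v\|_\infty\}$ is convex on
$\R^d$ and $L$-Lipschitz for $\|\cdot\|_\infty$. By \eqref{eq:L},
\[
  f^\pi(\pi^k,u)-\eps/4\le G(u)\le f^\pi(\pi^k,u)\qquad\text{for all }u\in\U.
\]
A subgradient $p^k$ of $G$ at $u^k$ therefore satisfies $\|p^k\|_1\le L$ and the
first inequality in \eqref{eq:minorant}. The second inequality says that $u^k$
maximizes $r(\pi^k,\cdot)$.

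Now let $j<k$. Since $u^j\in\Ud^k$, it holds that
$r(\pi^k,u^j)\le r^k\le r(\pi^k,u^k)-\eps$. For $u=u^j$, the second inequality in
\eqref{eq:minorant} thus has a slack of at least $\eps$, and
\[
  \ip{p^k}{u^j-u^k}\le\phi(u^j)-\phi(u^k)-3\eps/4 .
\]
On the other hand, \eqref{eq:minorant} for the index $j$ and $u=u^k$ gives
\[
  \ip{p^j}{u^k-u^j}\le\phi(u^k)-\phi(u^j)+\eps/4 .
\]
The sum of these two inequalities is \eqref{eq:separation}.
\end{proof}

The values of $\phi$ cancel in the last step. For this reason, no continuity of
$\phi$ is needed. The following lemma turns \eqref{eq:separation} into a count.
It uses that an $\ell_1$-ball of radius $t$ in $\R^d$ has the volume
\begin{equation}\label{eq:volume}
  (2t)^d/d!\le(2et/d)^d .
\end{equation}

\begin{lemma}\label{lem:packing}
Let $h\in(0,\infty)^d$, and let $K\subseteq K_\eps$ be such that
$0\le u^k\le h$ for all $k\in K$.
\begin{enumerate}
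\item[(a)] If $W\ge\eps$ and $\sum_i h_i|p^k_i|\le W$ for all $k\in K$, then
  $|K|\le(3e)^d(W/\eps)^{d/2}$.
\item[(b)] If $W_i\ge\eps$ and $h_i|p^k_i|\le W_i$ for all $i$ and all $k\in K$,
  then $|K|\le\prod_{i=1}^d 3\sqrt{dW_i/\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For positive numbers $\lambda_1,\dots,\lambda_d$, define $\xi^k\in\R^d$ by
\[
  \xi^k_i=\lambda_i\Big(\frac{u^k_i}{h_i}-\frac12\Big)+\frac{h_ip^k_i}{\lambda_i}.
\]
The inequality $(s+t)^2\ge4st$ and \eqref{eq:separation} give
$\|\xi^k-\xi^j\|_2^2\ge4\ip{p^k-p^j}{u^k-u^j}\ge2\eps$ for $j\ne k$. Hence the
open axis-parallel cubes with centers $\xi^k$ and edge length
$\rho=\sqrt{2\eps/d}$ are pairwise disjoint.

For (a), take $\lambda_i=\sqrt{2W/d}$. Then $\|\xi^k\|_1\le\sqrt{2Wd}$, and all
cubes lie in the $\ell_1$-ball of radius
$\sqrt{2Wd}+d\rho/2\le\frac32\sqrt{2Wd}$. By \eqref{eq:volume},
$|K|\rho^d\le(3e\sqrt{2W/d})^d$.

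For (b), take $\lambda_i=\sqrt{2W_i}$. Then $|\xi^k_i|\le\sqrt{2W_i}$, and all
cubes lie in a box with edge lengths $2\sqrt{2W_i}+\rho\le3\sqrt{2W_i}$. Again
the claim follows by comparing volumes.
\end{proof}

A bounded convex function can be steep only near the boundary of $\U$.
Lemma~\ref{lem:packing} is therefore applied to boxes that shrink towards the
boundary. A reflection $u_i\mapsto1-u_i$ maps instances to instances and runs to
runs, and it preserves $\Delta$, $L$ and $\omega$. It thus suffices to count the
indices $k\in K_\eps$ with $u^k\in[0,\frac12]^d$ and to multiply the bound by
$2^d$.

For an integer $n\ge1$, partition $[0,\frac12]$ into the intervals
\[
  I_l=(2^{-l-1},2^{-l}]\quad(1\le l<n),\qquad I_n=[0,2^{-n}].
\]
For $\bl\in\{1,\dots,n\}^d$, the box $B_\bl=I_{l_1}\times\dots\times I_{l_d}$ has
the upper corner $h(\bl)=(2^{-l_1},\dots,2^{-l_d})$. A \emph{chain} is a maximal
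sequence of the form $\bl,\bl+\mathbf 1,\bl+2\cdot\mathbf 1,\dots$ in
$\{1,\dots,n\}^d$, where $\mathbf 1=(1,\dots,1)$. The chains partition the index
set, and each has at most $n$ members. The first member has an entry equal to
$1$, so there are at most $dn^{d-1}$ chains. The last member, and no other, has
an entry equal to $n$.

The next lemma shows that the rescaled slopes in all boxes of a chain share one
budget of order $\Delta$.

\begin{lemma}\label{lem:weights}
Let $0<\Delta\le L$ satisfy \eqref{eq:Delta} and \eqref{eq:L}, and let
$n=\Lambda$. There are numbers $w(\bl)\ge0$, whose sum over any chain is at most
$27\Delta$, such that
\[
  \sum_{i=1}^d h_i(\bl)\,|p^k_i|\le w(\bl)+\eps
  \qquad\text{whenever }k\in K_\eps\text{ and }u^k\in B_\bl .
\]
\end{lemma}

\begin{proof}
Let $\check\phi$ be the supremum of all affine minorants of $\phi$ on $\U$. It is
convex and satisfies $\inf\phi\le\check\phi\le\phi$, so it varies by at most
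$\Delta$. By \eqref{eq:minorant}, the function
$\phi(u^k)+\ip{p^k}{\,\cdot-u^k}-\eps/4$ is one of the minorants. Hence
\[
  \ip{p^k}{u-u^k}\le\check\phi(u)-\check\phi(u^k)+\eps/4
  \qquad\text{for all }u\in\U .
\]
For $u^k\in[0,\frac12]^d$, insert the point $\tilde u\in\U$ with
$\tilde u_i=u^k_i(1+\frac12\sign p^k_i)$. This gives
\begin{equation}\label{eq:slope}
  2\sum_i u^k_i|p^k_i|\le4\big(\check\phi(\tilde u)-\check\phi(u^k)\big)+\eps .
\end{equation}

Next, $\check\phi$ is almost decreasing near the origin:
\begin{equation}\label{eq:monotone}
  \check\phi(v)\le\check\phi(u)+2\Delta\|v-u\|_\infty
  \qquad\text{if }u\in[0,\tfrac12]^d,\ v\in\U,\ v\ge u .
\end{equation}
To see this, put $t=2\|v-u\|_\infty$. The claim is clear if $t=0$ or $t\ge1$.
Otherwise $v'=u+(v-u)/t$ lies in $\U$ and $v=(1-t)u+tv'$, so that convexity gives
$\check\phi(v)\le\check\phi(u)+t\Delta$.

Fix $\bl$, write $h=h(\bl)$, and consider any $k\in K_\eps$ with $u^k\in B_\bl$.
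If $\bl$ is the last member of its chain, set $w(\bl)=5\Delta$. Since
$h_i\le2u^k_i+2^{-\Lambda}$ and $2^{-\Lambda}L\le\Delta/2$, it follows from
\eqref{eq:slope} that
\[
  \sum_i h_i|p^k_i|\le4\Delta+\eps+\Delta/2\le w(\bl)+\eps .
\]
For all other members, set
\[
  w(\bl)=4\big(\check\phi(h/4)-\check\phi(h)\big)+14\Delta\|h\|_\infty ,
\]
which is nonnegative by \eqref{eq:monotone}. In this case $h/2\le u^k\le h$ and
$h/4\le\tilde u\le3h/2$. Two applications of \eqref{eq:monotone} yield
\[
  \check\phi(\tilde u)\le\check\phi(h/4)+\tfrac52\Delta\|h\|_\infty,\qquad
  \check\phi(h)\le\check\phi(u^k)+\Delta\|h\|_\infty .
\]
Together with $h\le2u^k$ and \eqref{eq:slope}, they give
$\sum_ih_i|p^k_i|\le w(\bl)+\eps$.

It remains to sum along a chain. The corner $h$ is halved from one member to the
next, so the norms $\|h\|_\infty$ add up to at most $1$. Each bracket in
\[
  \check\phi(h/4)-\check\phi(h)
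  =\big[\check\phi(h/4)-\check\phi(h/2)\big]
  +\big[\check\phi(h/2)-\check\phi(h)\big]
\]
telescopes to at most $\Delta$. The total is at most
$8\Delta+14\Delta+5\Delta=27\Delta$.
\end{proof}

The main theorem can now be proven. It applies to every instance of
Section~\ref{sec:problem}, and its part (ii) contains
\cite[Theorem~3.7]{Schneider}.

\begin{theorem}\label{thm:main}
Let $\eps>0$, let $0<\Delta\le L$ satisfy \eqref{eq:Delta} and \eqref{eq:L}, and
define $\Lambda$ and $\Gamma$ by \eqref{eq:Gamma}. Then every run of
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
  |K_\eps|\le180^d\,(\Gamma+\Lambda^d).
\end{equation}
Moreover, the following holds.
\begin{enumerate}
\item[(i)] With the tolerance $\eps$, the algorithm stops after at most
  $3^d+1+180^d(\Gamma+\Lambda^d)$ iterations and returns a feasible rule $\pi$
  with $R(\pi)<r^*+\eps$. If $\eps\le\Delta/\Lambda$, the number of iterations
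  is at most $400^d\,\Gamma$.
\item[(ii)] Without the stopping test, $r^k\to r^*$ and $R(\pi^k)\to r^*$. The
  sequence $(\pi^k)$ has accumulation points, and each of them solves
  \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has three steps: the count \eqref{eq:main}, the termination, and the
convergence.

First, take $n=\Lambda$. By Lemma~\ref{lem:weights} and
Lemma~\ref{lem:packing}(a) with $W=w(\bl)+\eps$, the number of $k\in K_\eps$ with
$u^k\in B_\bl$ is at most
\[
  (3e)^d\big(1+w(\bl)/\eps\big)^{d/2}
  \le(3e)^d\,2^{d/2}\Big(1+\big(w(\bl)/\eps\big)^{d/2}\Big).
\]
If $d\ge2$, the function $t\mapsto t^{d/2}$ is superadditive, so the sum of
$w(\bl)^{d/2}$ over a chain is at most $(27\Delta)^{d/2}$. If $d=1$, this sum is
at most $(27\Lambda\Delta)^{1/2}$ by the Cauchy--Schwarz inequality. There are at
most $d\Lambda^{d-1}$ chains with at most $\Lambda$ members each. Including the
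factor $2^d$ for the reflections, one obtains in both cases
\[
  |K_\eps|\le d\,(6e)^d\,54^{d/2}\,(\Gamma+\Lambda^d).
\]
Since $d\le(3/2)^d$ and $9e\sqrt{54}<180$, this proves \eqref{eq:main}.

Second, an iteration that does not stop either has an infeasible iterate or
belongs to $K_\eps$. Lemma~\ref{lem:feasibility} and \eqref{eq:main} give the
first bound in (i), and \eqref{eq:sandwich} gives the quality of the returned
rule. If $\eps\le\Delta/\Lambda$, then
$\Gamma\ge\Lambda^{\nu+d/2}\ge\Lambda^d\ge1$. The bound is then at most
$(4^d+360^d)\Gamma\le400^d\Gamma$.

Third, consider a run without the stopping test. By
Lemma~\ref{lem:feasibility}, $\pi^k$ is feasible for all large $k$. By
\eqref{eq:tau} and \eqref{eq:main}, the set $K_{\eps'}$ is finite for every
$\eps'>0$, that is, $\delta^k\to0$. Both limits in (ii) now follow from
\eqref{eq:sandwich}. The feasible rules form a compact set, and $R$ is lower
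semicontinuous. Hence accumulation points exist, are feasible, and have a maximal
regret of at most $r^*$.
\end{proof}

\begin{remark}
Let $\eps\le\Delta$, and let $0<\tau\le1$ satisfy $\omega(\tau)\le\eps/4$. The
choice $L=\max\{\Delta,\eps/(4\tau)\}$ gives $\Lambda\le\log_2(2/\tau)$. For fixed
$d\ge2$ and an arbitrary continuous convex cost, the number of iterations is
therefore
\[
  O\big((\Delta/\eps)^{d/2}\log^{d-1}(2/\tau)+\log^{d}(2/\tau)\big),
\]
whereas a covering of $\U$ at the scale $\tau$ has order $\tau^{-d}$ elements.
\end{remark}

If the cost is not Lipschitz, $\Lambda$ may grow as $\eps\to0$. The following
theorem removes the resulting logarithms under a weak condition. It is satisfied
whenever $f$ is H\"older continuous with any positive exponent.

\begin{theorem}\label{thm:dini}
Assume that $S=\sum_{l\ge1}\sqrt{\omega(2^{-l})}$ is finite. Then the following
holds for every run.
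\begin{enumerate}
\item[(i)] For every $\eps>0$, it holds that
  $|K_\eps|\le(6\sqrt d)^d\,(1+2S/\sqrt\eps)^d$.
\item[(ii)] If the run has at least $k\ge3^d+(12\sqrt d)^d$ iterations, there is
  a feasible iterate $\pi^j$ with $j\le k$ such that
  \[
    \max\{R(\pi^j)-r^*,\ r^*-r^k\}\le\delta^j\le576\,d\,S^2\,(k-3^d)^{-2/d}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\ge1$ be the smallest integer with $\omega(2^{-n})\le\eps/4$. By
\eqref{eq:tau}, Lemma~\ref{lem:separation} applies with $L=2^n\eps/4$. Let
$k\in K_\eps$, $u^k\in B_\bl$ and $h=h(\bl)$. If $l_i=n$, then
$h_i|p^k_i|\le\eps/4$, and one can take $W_i=\eps$. If $l_i<n$, then
$\omega(h_i)>\eps/4$. Adding $u^k_i\sign p^k_i$ to the $i$-th coordinate of $u^k$
gives a point of $\U$, and the first inequality in \eqref{eq:minorant} for this
point yields
\[
  u^k_i|p^k_i|\le\omega(h_i)+\eps/4\le2\omega(h_i).
\]
Since $h_i\le2u^k_i$, one can take $W_i=4\omega(h_i)>\eps$. The sum of the bounds
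of Lemma~\ref{lem:packing}(b) over all $\bl$ factorizes and equals
\[
  (3\sqrt d)^d\Big(1+2\sum_{l=1}^{n-1}\sqrt{\omega(2^{-l})/\eps}\Big)^d .
\]
Multiplication by $2^d$ proves (i).

For (ii), put $t=k-3^d$. At least $t$ of the first $k$ iterates are feasible. Let
$\pi^j$ be one with the smallest gap $\delta^j$ among them. The first inequality
follows from \eqref{eq:sandwich} and $r^j\le r^k$. The second one is trivial if
$\delta^j=0$. Otherwise, (i) with $\eps=\delta^j$ gives
$t^{1/d}/(6\sqrt d)\le1+2S/\sqrt{\delta^j}$. The left-hand side is at least $2$,
so $t^{1/d}/(12\sqrt d)\le2S/\sqrt{\delta^j}$, which is the claim.
\end{proof}

\begin{remark}
Suppose in addition that $R(\pi)-r^*\ge c\|\pi-\pi^*\|^q$ for some $c,q>0$ and all
feasible $\pi$. Then the iterate in (ii) satisfies
$\|\pi^j-\pi^*\|=O(k^{-2/(qd)})$. For a Lipschitz regret, the covering argument
behind \cite[Theorem~3.9]{Schneider} leads to $O(k^{-1/(qd)})$.
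\end{remark}

\subsection{Discussion of the assumptions}

The analysis in \cite{Schneider} rests on the continuity of $\phi$. This property
can fail once $X$ contains on/off decisions, which an affine rule must fix in
advance but which the perfect-information solution adapts to the scenario. For
example, let $X=\{(s,y):s\in\{0,1\},\ 0\le y\le s\}$ and $f(s,y)=s$, with the
constraint $y\ge u$. Then $\phi(0)=0$ and $\phi(u)=1$ for $u>0$.
Theorems~\ref{thm:main} and~\ref{thm:dini} cover such instances.

Lemmas~\ref{lem:separation} and~\ref{lem:packing} do not use that $\U$ is a box.
For any compact convex set $\U\subseteq[0,1]^d$, the choice $h=\mathbf 1$ and
$W=\max\{L,\eps\}$ gives
\begin{equation}\label{eq:simple}
  |K_\eps|\le(3e)^d\max\{1,L/\eps\}^{d/2}.
\end{equation}
If $\U$ is a polytope, Lemma~\ref{lem:feasibility} holds with its number of
nonempty faces in place of $3^d$. For Lipschitz costs, the order $\eps^{-d/2}$
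thus extends to all polytopal uncertainty sets.

\section{Results}\label{sec:results}

This section shows that Theorem~\ref{thm:main} is sharp. A family of piecewise
affine instances is constructed first. It is then used to compare
Algorithm~\ref{alg} with other methods. Finally, a small fixed instance is
examined.

\subsection{Construction of hard instances}

Fix $0<\Delta\le L$, and put $\beta=1$ if $d\ge2$ and $\beta=\Lambda$ if $d=1$.
In this and the next subsection, it is assumed that
\begin{equation}\label{eq:range}
  0<\eps\le\frac{\Delta}{576\,\beta},
\end{equation}
and the abbreviation $\eta=4\eps$ is used. The following lemma provides a convex
function with many disjoint caps of height $\eta$. This function will be the
perfect-information cost.

\begin{lemma}\label{lem:caps}
There are an integer $M\ge261^{-d}\,\Gamma$, points
$v^1,\dots,v^M\in[0,\frac12]^d$, affine functions $\ell_1,\dots,\ell_M$ and a
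convex piecewise affine function $\psi$ with the following properties.
\begin{enumerate}
\item[(a)] It holds that $0\le\psi\le\Delta/2$ on $\U$, and $\psi$ and all
  $\ell_j$ are $(L/2)$-Lipschitz for $\|\cdot\|_\infty$.
\item[(b)] For every $j$, it holds that $\ell_j\le\psi$ and
  $\ell_j(v^j)=\psi(v^j)$.
\item[(c)] The sets $C_j=\{u\in\U:\ell_j(u)+\eta>\psi(u)\}$ are pairwise
  disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\Delta/(16\beta)$ and $\gamma=24\sqrt{\beta\eps/\Delta}$. Then
$\gamma\le1$ and $\kappa\gamma^2/9=\eta$. For $s\in\R^d$, let $\bar s$ be the
mean of the entries of $s$.

The cube $[0,\Lambda/2]^d$ is covered by $\Lambda/\beta$ slabs of the form
\[
  \Sigma=\{s\in[0,\Lambda/2]^d:\sigma\le\bar s\le\sigma+\beta/2\}.
\]
Fix $\sigma$ such that $\Sigma$ has volume at least $2^{-d}\beta\Lambda^{d-1}$.
Let $s^1,\dots,s^M$ be a maximal family in $\Sigma$ with pairwise
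$\ell_1$-distances at least $\gamma d$. The $\ell_1$-balls of radius $\gamma d$
around these points cover $\Sigma$. By \eqref{eq:volume},
\[
  M\ge\frac{\beta\Lambda^{d-1}}{(4e\gamma)^d}
  =\frac{\beta^{1-d/2}\Lambda^{d-1}}{(96e)^d}\Big(\frac\Delta\eps\Big)^{d/2}
  \ge261^{-d}\,\Gamma .
\]

For $s\in\R^d$, define
\[
  \ell_s(u)=\kappa\Big(\bar s-\sigma+1-\frac2d\sum_ie^{s_i}u_i\Big),\qquad
  H(u)=\kappa\Big(-\sigma-\frac1d\sum_i\ln(2u_i)\Big).
\]
The inequality $\ln t\le t-1$ for $t=2e^{s_i}u_i$ shows that $\ell_s\le H$ on
$(0,\infty)^d$, with equality at the point with coordinates $e^{-s_i}/2$. Let
$v^j$ be this point for $s=s^j$, let $\ell_j=\ell_{s^j}$, and set
\[
  \psi=\max\Big\{0,\ \max_j\ell_j,\
  \max_{j\ne j'}\Big(\frac{\ell_j+\ell_{j'}}2+\eta\Big)\Big\}.
\]

On $\U$ it holds that $\ell_j\le\kappa(\beta/2+1)\le3\Delta/32$, and
$\eta\le\Delta/144$. The gradient of $\ell_j$ has $\ell_1$-norm at most
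$2\kappa e^{\Lambda/2}\le2\kappa\,2^\Lambda\le L/2$, because
$2^\Lambda\le4L/\Delta$. This proves (a). A point $u\in C_j\cap C_{j'}$ with
$j\ne j'$ would satisfy $\frac12(\ell_j(u)+\ell_{j'}(u))+\eta>\psi(u)$, which is
impossible. This proves (c).

For (b), let $j\ne j'$ and define $s$ by
$e^{s_i}=\frac12(e^{s^j_i}+e^{s^{j'}_i})$. The linear parts of $\ell_s$ and
$\frac12(\ell_j+\ell_{j'})$ coincide, and
\[
  \ell_s-\frac{\ell_j+\ell_{j'}}2
  =\frac\kappa d\sum_i\ln\cosh\frac{|s^j_i-s^{j'}_i|}2
  \ge\kappa\ln\cosh\frac\gamma2
  \ge\kappa\ln\Big(1+\frac{\gamma^2}8\Big)
  \ge\frac{\kappa\gamma^2}9=\eta .
\]
The first inequality holds because $\ln\cosh$ is convex and increasing on
$[0,\infty)$. The last one uses $\ln(1+t)\ge t/(1+t)$ and $\gamma\le1$. It follows
that $\psi\le\max\{0,H\}$ on $(0,\infty)^d$. Since
$H(v^j)=\ell_j(v^j)=\kappa(\bar s^j-\sigma)\ge0$, this gives
$\psi(v^j)\le\ell_j(v^j)$. The inequality $\ell_j\le\psi$ holds by definition.
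\end{proof}

The instances have the variables $x=(y,z)\in X=\U\times Z$, where
$Z\subseteq[0,1]^M$ is a nonempty polytope, and the constraints $y\le u$ and
$-y\le-u$. The set $X^\pi$ consists of all affine rules that map $\U$ into $X$.
The entries of $\Pi$ then lie in $[-1,1]$, so the bound $|\pi_{ij}|\le N$ of
\cite{Schneider} is no restriction for $N\ge1$. For $a\in\{0,1\}^M$, the cost is
the convex piecewise affine function
\begin{equation}\label{eq:hard}
  f_a(y,z)=\max\Big\{\psi(y),\
  \max_{1\le j\le M}\big(\ell_j(y)+\eta\,|z_j-a_j|\big)\Big\}.
\end{equation}
The feasible rules are the maps $u\mapsto(u,z(u))$ with an affine $z:\U\to Z$.
Each $z_j$ maps $\U$ into $[0,1]$ and is therefore $1$-Lipschitz for
$\|\cdot\|_\infty$. By Lemma~\ref{lem:caps}, it holds that $0\le f_a\le\Delta$,
and the cost of a feasible rule has a Lipschitz constant of at most
$L/2+\eta\le L$. Hence all these instances belong to $\Pcl$.

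\subsection{Comparison with other methods}

Two kinds of competitors are considered. The first kind knows the instance
completely and chooses a discretization in any way, but has to certify its result
by the lower bound $r(\Ud)$. The second kind needs no certificate, but has to
learn the cost through the subproblems.

\begin{definition}
A \emph{query method} is a possibly randomized algorithm that is given all data
except $f$ and can ask two types of queries. A \emph{scenario query} names
$u\in\U$ and receives the entire restriction of $f$ to $F(u)$. A \emph{regret
query} names a feasible rule $\pi$ and receives $R(\pi)$ together with a
maximizer of $r(\pi,\cdot)$.
\end{definition}

Problem \eqref{eq:discretized} involves $f$ only on the sets $F(u)$ with
$u\in\Ud$. Hence Algorithm~\ref{alg} is a query method. It asks one scenario
query per element of the discretization and at most one regret query per
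iteration.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $0<\Delta\le L$, let $\eps$ satisfy \eqref{eq:range}, and let
$M\ge261^{-d}\,\Gamma$ be as in Lemma~\ref{lem:caps}.
\begin{enumerate}
\item[(i)] There is an instance in $\Pcl$ for which every discretization $\Ud$
  with $r(\Ud)>r^*-\eps$ has more than $M/2$ elements.
\item[(ii)] There are finitely many instances in $\Pcl$, and valid answers to
  their regret queries, with the following property. If a query method asks at
  most $Q$ queries and, on each of these instances, returns a feasible rule with
  $R(\pi)\le r^*+\eps$ with probability at least $2/3$, then $Q\ge M/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $a=0$ and $Z=\{z\in[0,1]^M:\sum_jz_j\ge M/2\}$. Discretizations are
nonempty, so only $M\ge2$ has to be considered. Let $|\Ud|\le M/2$. Set $z_j=0$
if $C_j$ meets $\Ud$, and $z_j=1$ otherwise. By Lemma~\ref{lem:caps}(c), at most
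$M/2$ entries vanish, so $z\in Z$. Moreover, $f_0(u,z)=\psi(u)$ for all
$u\in\Ud$. Since $f_0(y,\cdot)\ge\psi(y)$, the case $|\Ud|=1$ shows that
$\phi=\psi$. The rule $u\mapsto(u,z)$ then shows that $r(\Ud)\le0$ whenever
$|\Ud|\le M/2$.

On the other hand, let $u\mapsto(u,z(u))$ be any feasible rule. Since
$z(0)\in Z$, there is an index $j$ with $z_j(0)\ge\frac12$. As $2v^j\in\U$,
\[
  z_j(v^j)=\tfrac12z_j(0)+\tfrac12z_j(2v^j)\ge\tfrac14 .
\]
By Lemma~\ref{lem:caps}(b), the regret in the scenario $v^j$ is at least
$\eta/4=\eps$. Hence $r^*\ge\eps$, which proves (i).

For (ii), take $Z=[0,1]^M$ and draw $a\in\{0,1\}^M$ uniformly at random. The rule
$u\mapsto(u,a)$ shows that $\phi=\psi$ and $r^*=0$. The regret of a feasible rule
in the scenario $v^j$ is at least $\eta|z_j(v^j)-a_j|$. A feasible rule with
$R(\pi)\le\eps$ therefore satisfies $|z_j(v^j)-a_j|\le\frac14$ for all $j$, so it
determines $a$.

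The queries are answered by inspecting the bits of $a$ one at a time. The
function $f_a(u,\cdot)$ depends only on the bits $a_j$ with $u\in C_j$. A scenario
query thus requires at most one bit. For a regret query with the rule
$u\mapsto(u,z(u))$, define
\[
  \mu(j,\alpha)=\max_{u\in\U}\big\{\ell_j(u)+\eta|z_j(u)-\alpha|-\psi(u)\big\},
  \qquad 1\le j\le M,\quad\alpha\in\{0,1\}.
\]
Fix a maximizer $u(j,\alpha)$ for each pair, and order the pairs by nonincreasing
$\mu$, both without reference to $a$. Lemma~\ref{lem:caps}(b) gives
$\mu(j,\alpha)\ge0$, so that $R(\pi)=\max_j\mu(j,a_j)$. Go through the pairs in
this order, inspect $a_j$, and stop at the first pair with $a_j=\alpha$. Then
$\mu(j,\alpha)$ and $u(j,\alpha)$ are a valid answer.

At every moment, the next bit to be inspected and all answers given so far are
determined by the bits already inspected and by the random choices of the method.
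Conditionally on these, the other bits are independent and uniform. In
particular, each bit that is inspected for the first time ends the scan with
probability $\frac12$. Every query therefore inspects at most two new bits in
expectation. By Markov's inequality, the probability $\theta$ that all $M$ bits
are inspected is at most $2Q/M$. If some bit is never inspected, the output
determines it correctly with conditional probability at most $\frac12$. Hence
\[
  \frac23\le\theta+\frac{1-\theta}2\le\frac12+\frac QM ,
\]
which gives $Q\ge M/6$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $d\ge1$, $0<\Delta\le L$ and $0<\eps\le\Delta/(576\Lambda)$. Let $T$ be the
largest number of iterations of Algorithm~\ref{alg} with the tolerance $\eps$,
over all instances in $\Pcl$ and all runs. Then
\[
  522^{-d}\,\Lambda^\nu\Big(\frac\Delta\eps\Big)^{d/2}
  \;\le\; T\;\le\;
  400^{d}\,\Lambda^\nu\Big(\frac\Delta\eps\Big)^{d/2}.
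\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(i). For the lower bound, take the
instance of Theorem~\ref{thm:lower}(i) and any run that starts from a single
scenario. If it stops in iteration $k$, then $r^k>r^*-\eps$ by
\eqref{eq:sandwich}. Hence $k\ge|\Ud^k|>M/2\ge522^{-d}\,\Gamma$.
\end{proof}

\subsection{Performance on a fixed instance}\label{sec:fixed}

The instances above depend on $\eps$ and have many variables. The exponent in
Theorem~\ref{thm:dini} is also attained by a run on one instance with $d+1$
variables. Let $x=(y,t)\in X=\U\times[-d,2d]$, impose $y=u$, allow all affine
rules with values in $X$, and put
\[
  f(y,t)=\max\{\|y\|_2^2,\,t\}.
\]
Then $\phi(u)=\|u\|_2^2$. Given $\Ud^k$, let $v\in\U$ have the largest Euclidean
distance $\rho$ from $\Ud^k$. The rule
\[
  y(u)=u,\qquad t(u)=\|u\|_2^2-\|u-v\|_2^2+\rho^2
\]
is affine and feasible, and its regret is $\max\{0,\rho^2-\|u-v\|_2^2\}$. This
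regret vanishes on $\Ud^k$, so the rule solves the discretized problem. If the
first stage returns it, then $\delta^k=\rho^2$. This run can stop only when
$\rho<\sqrt\eps$. The cubes of edge length $2\sqrt\eps$ around the points of
$\Ud^k$ then cover $\U$, so that $|\Ud^k|\ge(4\eps)^{-d/2}$. This holds for every
$\eps>0$.

\section{Discussion}\label{sec:discussion}

The upper bounds depend on the dimension of the uncertainty, but not on the
number of parameters of the rule. In the water supply model of \cite{Schneider},
the cost is a convex quadratic function and $d$ is the number of time steps. The
guarantee for this model improves from $O(\eps^{-d})$ to $O(\eps^{-d/2})$ for any
number of pumps, any information basis and any initial discretization. The
constants were not optimized, and \eqref{eq:simple} is numerically smaller than
\eqref{eq:main} when $L/\Delta$ is moderate.

The sharpness statements have three limits. First, they concern the worst case
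and count subproblems, not the effort of solving them. Particular instances can
be much easier. Second, Theorem~\ref{thm:lower} uses $d+M$ variables, so it
concerns guarantees that are uniform in $n_x$. For convex problems of fixed
dimension, methods of center-of-gravity type need only $O(\log(1/\eps))$
subgradient evaluations \cite{Bubeck}. The example in Section~\ref{sec:fixed} has
a fixed dimension, but it relies on an unfavorable choice among the solutions of
the first stage. Third, the term $\Lambda^d$ in \eqref{eq:main} is not matched by
a lower bound. It can exceed $\Gamma$ only if $\Lambda>\Delta/\eps$, that is, if
$L/\Delta$ is exponentially large in $\Delta/\eps$.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for the three-stage algorithm was strengthened to an
explicit iteration bound, which needs neither smoothness of the cost nor
continuity of the perfect-information cost. For $d\ge2$ and small $\eps$, the
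worst-case number of iterations on $\Pcl$ is
$(\Delta/\eps)^{d/2}(1+\log(L/\Delta))^{d-1}$, up to a factor $C^d$. Within such
a factor, no other choice of scenarios and no other query method does better on
this class.

\begin{thebibliography}{99}

\bibitem{Assavapokee} T.~Assavapokee, M.~J.~Realff and J.~C.~Ammons.
Min-max regret robust optimization approach on interval data uncertainty.
\emph{J. Optim. Theory Appl.} 137:297--316, 2008.

\bibitem{Barany} I.~B\'ar\'any and D.~G.~Larman.
Convex bodies, economic cap coverings, random polytopes.
\emph{Mathematika} 35:274--291, 1988.

\bibitem{Becker} Y.~Becker, P.~Halffmann and A.~Sch\"obel.
Exact transformation of uncertainty sets for minmax regret robust optimization.
arXiv:2612.05257, 2026.

\bibitem{BenTal} A.~Ben-Tal, A.~Goryashko, E.~Guslitzer and A.~Nemirovski.
Adjustable robust solutions of uncertain linear programs.
\emph{Math. Program.} 99:351--376, 2004.

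\bibitem{Blankenship} J.~W.~Blankenship and J.~E.~Falk.
Infinitely constrained optimization problems.
\emph{J. Optim. Theory Appl.} 19:261--281, 1976.

\bibitem{Bronshtein} E.~M.~Bronshtein and L.~D.~Ivanov.
The approximation of convex sets by polyhedra.
\emph{Siberian Math. J.} 16:852--853, 1975.

\bibitem{Bubeck} S.~Bubeck.
Convex optimization: algorithms and complexity. arXiv:1405.4980, 2014.

\bibitem{Dudley} R.~M.~Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{J. Approx. Theory} 10:227--236, 1974.

\bibitem{Eisenbrand} F.~Eisenbrand, N.~H\"ahnle and M.~Niemeier.
Covering cubes and the closest vector problem.
In \emph{Proc. 27th Symposium on Computational Geometry}, 2011.

\bibitem{Guntuboyina} A.~Guntuboyina and B.~Sen.
Covering numbers for convex functions.
\emph{IEEE Trans. Inform. Theory} 59:1957--1965, 2013.

\bibitem{Kamenev} G.~K.~Kamenev.
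Efficient algorithms for approximation of nonsmooth convex bodies.
\emph{Comput. Math. Math. Phys.} 39:423--427, 1999.

\bibitem{Kouvelis} P.~Kouvelis and G.~Yu.
\emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.

\bibitem{Lammel} I.~Lammel and K.-H.~K\"ufer.
The convergence rate of the Sandwiching algorithm for convex bounded
multiobjective optimization. Preprint, Optimization Online, 2023.

\bibitem{Minty} G.~J.~Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.} 29:341--346, 1962.

\bibitem{Mutapcic} A.~Mutapcic and S.~Boyd.
Cutting-set methods for robust convex optimization with pessimizing oracles.
\emph{Optim. Methods Softw.} 24:381--406, 2009.

\bibitem{Oustry} A.~Oustry and M.~Cerulli.
Convex semi-infinite programming algorithms with inexact separation oracles.
\emph{Optim. Lett.} 19:437--462, 2025.

\bibitem{Pirani} F.~M.~Pirani.
DC decompositions and cutting-plane approximation: geometry and complexity.
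arXiv:2609.28319, 2026.

\bibitem{Poursoltani} M.~Poursoltani and E.~Delage.
Adjustable robust optimization reformulations of two-stage worst-case regret
minimization problems. \emph{Oper. Res.} 70(5), 2022.

\bibitem{Schneider} K.~Schneider, H.~Krieg, D.~Nowak and K.-H.~K\"ufer.
An adaptive three-stage algorithm for solving adjustable min-max-regret problems.
arXiv:2411.19174, 2024.

\bibitem{Seidel} T.~Seidel and K.-H.~K\"ufer.
An adaptive discretization method solving semi-infinite optimization problems
with quadratic rate of convergence. arXiv:1910.13798, 2019.

\bibitem{Still} G.~Still.
Discretization in semi-infinite programming: the rate of convergence.
\emph{Math. Program.} 91:53--69, 2001.

\bibitem{Turan} E.~M.~Turan, J.~J\"aschke and R.~Kannan.
Optimality-based discretization methods for the global optimization of nonconvex
semi-infinite programs. arXiv:2303.00219v1, 2023.

\end{thebibliography}
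\end{document}
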